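# A short convergence proof for TUCKALS2

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper gives a short proof of the convergence theorem of Kroonenberg and de Leeuw (1977, henceforth KL) for their algorithm TUCKALS2. The theorem states that, from any start, the loss decreases to a limit and every accumulation point of the iterates is a stationary point. No rank condition is required.

The proof follows the fitted data rather than the component matrices. Each substep makes the new residual orthogonal to the old fit. By Pythagoras' theorem the difference between successive fits then tends to zero. In the limit the orthogonality relations become the stationary equations.

The remaining theorems of KL on the model and the algorithm are proved as well, with two necessary corrections.

1. Their condition for a global maximum (theorem 3.8b) is necessary but not sufficient.
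2. Their sharper convergence statement (section 4.6) holds exactly when certain eigenvalues eventually stay away from zero. This is what KL propose to check in practice. Positivity at each separate substep is not enough.

Chapter one fixes the notation, and chapter two reviews earlier proofs. Chapter three treats the best approximate and the exact factorisation. Chapter four contains the convergence proof, which needs only section 3.1 of the preceding chapter. Chapter five gives the examples that force the two corrections. The appendix extends the argument to any number of modes.

## CHAPTER ONE

### Notation and terminology

#### 1.1. Matrices

Matrices are real, and $K^{a\times b}$ is the compact set of $a\times b$ matrices $X$ with $X'X=I$. A *rotation* of $X$ is a matrix $XR$ with $R\in K^{b\times b}$. An *eigenvector matrix* has orthonormal eigenvectors as its columns.

We take for granted the eigendecomposition, the singular value decomposition, and the uniqueness and continuity of the positive semidefinite square root.

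#### 1.2. Block matrices

A block matrix $U=(U_1,\dots,U_n)$ consists of $n$ frontal planes of order $l\times m$. Length and orthogonality refer to the inner product

$$\langle U,V\rangle=\sum_k \operatorname{Tr}U_kV_k'=\sum_k\operatorname{Tr}U_k'V_k .$$

## CHAPTER TWO

### Earlier convergence proofs

#### 2.1. Proofs by general convergence theorems

KL show that a substep solves a linear trace problem, and obtain monotonicity from the Cauchy–Schwarz inequality. They then establish upper semicontinuity of the point-to-set maps involved and apply theorems of Zangwill (1969) and Meyer (1976). The algorithm for three reduced modes is treated in Kroonenberg and de Leeuw (1980).

#### 2.2. Proofs by estimates for the polar factor

Li and Zhang (2019) combine convexity with a lower bound for the gain in terms of the squared step length. This requires singular values bounded away from zero, or a shifted algorithm.

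Li, Wang and Yang (2026a) report gaps in the 1980 argument. They give a new analysis based on trace norms and canonical angles. Their treatment of two component matrices (2026b) identifies the limits of successive iterates through a rank condition.

Sun, Bhat, Wang and Huang (2025) obtain stationarity for the Gram–Schmidt version of the iteration. They use a linear minorant, the Procrustes problem, a distance between subspaces and Riemannian gradients.

#### 2.3. The present proof

Our proof of stationarity uses none of these tools. It consists of one matrix product (lemma 3.1), Pythagoras' theorem, and a passage to the limit. Singular substeps need no separate treatment, because the component matrices of successive iterations are never compared.

The ingredients have a history. The replacement of the Bauer–Rutishauser step by another basis of the same column space was studied by Kroonenberg, ten Berge, Brouwer and Kiers (1989). The link between subspace iteration and alternating least squares is discussed by Oseledets, Rakhuba and Uschmajew (2018). It is also familiar that a least squares update lowers the loss by the squared change in the fit; for convergence arguments of this kind see Uschmajew (2015) and Das, Dmytryshyn, Dopico and Gulliksson (2026). The simplification here comes from writing both the substep and the stationary equations in terms of the fit alone.

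## CHAPTER THREE

### Approximate and exact factorisations

#### 3.1. The fit and the stationary equations

Let a block matrix $Z$ and integers $1\le s\le l$, $1\le t\le m$ be given, and put $S=K^{l\times s}\times K^{m\times t}$. *Problem (I)* is the minimization of

$$\sigma(G,H,C)=\sum_k\|Z_k-GC_kH'\|^2$$

over $(G,H)\in S$ and all $s\times t$ matrices $C_1,\dots,C_n$.

The *fit* of $(G,H)$ is the block matrix $T=T(G,H)$ with $T_k=GG'Z_kHH'$. Define also

$$Q(H)=\sum_k Z_kHH'Z_k',\qquad P(G)=\sum_k Z_k'GG'Z_k,$$

$$p(G,H)=\|T\|^2=\operatorname{Tr}G'Q(H)G=\operatorname{Tr}H'P(G)H .$$

None of these changes when $G$ or $H$ is rotated.

Since $G'(Z_k-T_k)H=0$, the residual $Z-T$ is orthogonal to every block matrix with planes of the form $GC_kH'$. In particular

$$\langle Z-T,T\rangle=0,\qquad \|Z-T\|^2=\|Z\|^2-p(G,H). \tag{3.1}$$

As in KL, $(G,H)$ is a *stationary point* of $p$ if it satisfies the Lagrange equations

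$$Q(H)G=GM,\qquad P(G)H=HN \tag{3.2}$$

for some symmetric $M$ and $N$. The only candidates are $M=G'Q(H)G$ and $N=H'P(G)H$. Thus (3.2) is equivalent to

$$(I-GG')Q(H)G=0,\qquad (I-HH')P(G)H=0 .$$

**Lemma 3.1.** *Let $(G,H)$ and $(\tilde G,\tilde H)$ belong to $S$, and let $T=T(G,H)$. Then*

$$\sum_k(Z_k-\tilde T_k)T_k'=(I-\tilde G\tilde G')\,Q(H)\,GG'\qquad\text{for }\tilde T=T(\tilde G,H), \tag{3.3}$$

$$\sum_k(Z_k-\tilde T_k)'T_k=(I-\tilde H\tilde H')\,P(G)\,HH'\qquad\text{for }\tilde T=T(G,\tilde H). \tag{3.4}$$

*In particular, $(G,H)$ is stationary if and only if*

$$\sum_k(Z_k-T_k)T_k'=0\quad\text{and}\quad\sum_k(Z_k-T_k)'T_k=0. \tag{3.5}$$

*Proof.* The $k$-th term on the left of (3.3) is

$$(Z_k-\tilde G\tilde G'Z_kHH')\,HH'Z_k'GG'=(I-\tilde G\tilde G')\,Z_kHH'Z_k'\,GG'.$$

Summing gives (3.3), and interchanging the two modes gives (3.4). For (3.5) take $\tilde G=G$ and $\tilde H=H$. ∇∇

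#### 3.2. The solutions of problem (I)

The next theorem covers theorems 3.6, 3.8 and 3.11 and corollary 3.12 of KL, subject to the first correction in the introduction. Its arguments are standard. Part c is the maximum principle of Fan (1949), whose proof is included.

**Theorem 3.2.**

a. *Problem (I) has a solution. Its solutions are the maximizers $(G,H)$ of $p$, together with $C_k=G'Z_kH$.*

b. *$(G,H)$ is stationary if and only if $G$ and $H$ are rotations of eigenvector matrices of $Q(H)$ and $P(G)$.*

c. *They are rotations of eigenvector matrices for the $s$ and $t$ largest eigenvalues if and only if $p$ cannot be increased by changing $G$ alone or $H$ alone. In particular, every maximizer of $p$ has this form.*

d. *Put $Q_0=\sum Z_kZ_k'$ and $P_0=\sum Z_k'Z_k$. Then $T(G,H)=Z$ if and only if the column spaces of $G$ and $H$ contain those of $Q_0$ and $P_0$. Hence $\sigma=0$ is attainable if and only if $s\ge\operatorname{rank}Q_0$ and $t\ge\operatorname{rank}P_0$.*

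*Proof.* a. The orthogonality noted before (3.1) gives

$$\sigma(G,H,C)=\|Z\|^2-p(G,H)+\sum_k\|G'Z_kH-C_k\|^2 ,$$

and the polynomial $p$ has a maximum on the compact set $S$.

b. Rotating $G$ and $H$ by eigenvector matrices of $M$ and $N$ makes the multipliers in (3.2) diagonal. Conversely, eigenvector matrices and their rotations satisfy (3.2).

c. Let $Q(H)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_l$ and orthonormal eigenvectors $u_j$. The numbers $w_j=\|G'u_j\|^2$ lie in $[0,1]$ and add up to $s$. Therefore

$$\sum_{j\le s}\lambda_j-p(G,H)=\sum_{j\le s}(\lambda_j-\lambda_s)(1-w_j)+\sum_{j>s}(\lambda_s-\lambda_j)w_j\ \ge 0 .$$

Equality holds exactly when the column space of $G$ contains the $u_j$ with $\lambda_j>\lambda_s$ and is orthogonal to those with $\lambda_j<\lambda_s$. This means that it is spanned by eigenvectors for the $s$ largest eigenvalues. The same applies to $H$.

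d. We have $T=Z$ if and only if $GG'Z_k=Z_k$ and $HH'Z_k'=Z_k'$ for all $k$. The columns of all the $Z_k$ together span the column space of $Q_0$, and those of the $Z_k'$ span that of $P_0$. ∇∇

In an exact solution, then, $G$ and $H$ consist up to rotation of the eigenvectors of $Q_0$ and $P_0$ with non-zero eigenvalues, supplemented by null vectors if necessary. If $s$ and $t$ equal the two ranks, the solution is unique up to rotation. If the non-zero eigenvalues are also simple, the ordered eigenvector matrices are unique up to the signs of their columns.

## CHAPTER FOUR

### The convergence of TUCKALS2

#### 4.1. The algorithm

For a positive semidefinite $A$ of order $a$ and $X\in K^{a\times b}$, the possible outcomes of one Bauer–Rutishauser step form the set

$$E(A,X)=\{Y\in K^{a\times b}\mid AX=YM\},\qquad M=(X'A^2X)^{1/2}. \tag{4.1}$$

This set is never empty: if $AX=U\Lambda V'$ is a singular value decomposition, it contains $Y_0=UV'$. For nonsingular $M$ its only element is $AXM^{-1}$. Every $Y\in E(A,X)$ satisfies

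$$(I-YY')AX=0. \tag{4.2}$$

The TUCKALS2 algorithm starts from any $x_0=(G_0,H_0)\in S$ and alternates

$$G_{i+1}\in E\big(Q(H_i),G_i\big),\qquad H_{i+1}\in E\big(P(G_{i+1}),H_i\big).$$

We abbreviate this to $x_{i+1}\in F(x_i)$. A point $x$ is a *generalized fixed point* if $x\in F(x)$, and a *proper fixed point* if $F(x)=\{x\}$.

*Remark.* In the singular case KL work with the set of maximizers of $\operatorname{Tr}Y'AX$ over $K^{a\times b}$. This is the set (4.1), because

$$2\operatorname{Tr}M-2\operatorname{Tr}Y'AX=\|(Y-Y_0)M^{1/2}\|^2$$

(cf. Hu and Ye, 2019, appendix A). This identity serves only to match the definitions.

#### 4.2. Accumulation points are stationary

**Lemma 4.1.** *The generalized fixed points of $F$ are the stationary points of $p$.*

*Proof.* Write $Q=Q(H)$. If $QG=GM$, then $M=G'QG$ is positive semidefinite and $M^2=G'Q^2G$, so $G\in E(Q,G)$. The converse is contained in (4.1). The same holds for $H$. ∇∇

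We can now prove the main theorem, which contains the conclusions of sections 4.5 and 4.7 of KL.

**Theorem 4.2.** *Let $Z$ be arbitrary, and let $x_{i+1}\in F(x_i)$ for $i=0,1,\dots$. Then $p(x_{i+1})\ge p(x_i)$, with strict inequality unless $x_i$ is stationary. The sequence has accumulation points. Each accumulation point $x$ is stationary, hence a generalized fixed point, and $p(x_i)\to p(x)$.*

*Proof.* Number the successive fits as $T^{2i}=T(G_i,H_i)$ and $T^{2i+1}=T(G_{i+1},H_i)$. By (4.2) the right-hand side of (3.3) vanishes at each $G$ substep, and that of (3.4) at each $H$ substep. Thus

$$\sum_k(Z_k-T_k^{2i+1})(T_k^{2i})'=0,\qquad \sum_k(Z_k-T_k^{2i+2})'\,T_k^{2i+1}=0. \tag{4.3}$$

Taking traces shows that $Z-T^{j+1}$ is orthogonal to $T^j$ for every $j$. By (3.1) it is also orthogonal to $T^{j+1}$. Pythagoras' theorem gives

$$\|Z-T^j\|^2=\|Z-T^{j+1}\|^2+\|T^{j+1}-T^j\|^2. \tag{4.4}$$

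Hence $p$ never decreases. If $p(x_{i+1})=p(x_i)$, the three fits in (4.3) coincide, and $x_i$ is stationary by (3.5).

Summing (4.4) gives $\sum_j\|T^{j+1}-T^j\|^2\le\|Z\|^2$, so $T^{j+1}-T^j\to0$. Accumulation points exist because $S$ is compact. If $x_i\to x$ along a subsequence, then along it $T^{2i}$, $T^{2i+1}$ and $T^{2i+2}$ all tend to $T(x)$. In the limit (4.3) becomes (3.5), so $x$ is stationary. Finally, the monotone sequence $p(x_i)$ has the same limit $p(x)$ as its subsequence. ∇∇

*Remark.* Only property (4.2) of the substep was used, so the argument also covers the Gram–Schmidt version. It further covers the formula $Y=AXM^{+}$ with the Moore–Penrose inverse, which KL mention. The columns of $Y$ need then no longer be orthonormal. However, $YY'$ is still an orthogonal projector, which suffices for (3.1), (3.3) and (3.4), and so for the equations (3.2) in the limit.

#### 4.3. Proper fixed points

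It remains to obtain the sharper conclusions for which KL invoke Meyer's theorem.

**Lemma 4.3.** *A stationary point $(G,H)$ is a proper fixed point if and only if $G'Q(H)^2G$ and $H'P(G)^2H$ are nonsingular.*

*Proof.* These matrices are the squares of $M$ and $N$ in (3.2). If both are nonsingular, each substep has a single outcome, and by lemma 4.1 the outcomes are $G$ and $H$.

If $Mv=0$ for a unit vector $v$, put $\tilde G=G(I-2vv')$. This is a rotation of $G$, different from $G$, with $\tilde GM=GM$. Hence $(\tilde G,H)\in F(G,H)$. A singular $N$ is treated in the same way. ∇∇

**Theorem 4.4.** *Let $x_{i+1}\in F(x_i)$, and let $\mu_i$ be the smallest of the eigenvalues of $G_i'Q(H_i)^2G_i$ and $H_i'P(G_{i+1})^2H_i$. All accumulation points are proper fixed points if and only if*

$$\liminf_{i\to\infty}\mu_i>0. \tag{4.5}$$

*In that case $\|x_{i+1}-x_i\|\to0$, and either the sequence converges or its accumulation points form a continuum.*

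*Proof.* Every subsequence has a further subsequence along which $x_i\to(G,H)$ and $x_{i+1}\to(\tilde G,\tilde H)$. The point $(G,H)$ is stationary by theorem 4.2, and taking limits in (4.1) gives $(\tilde G,\tilde H)\in F(G,H)$. Moreover $\mu_i$ tends to $\mu$, the smallest of the eigenvalues of $G'Q(H)^2G$ and $H'P(\tilde G)^2H$.

If $\mu>0$, then $E(Q(H),G)$ has one element. So $\tilde G=G$, and $(G,H)$ is proper by lemma 4.3. Conversely, if $(G,H)$ is proper, then $(\tilde G,\tilde H)=(G,H)$, and $\mu>0$ by the same lemma. This proves the equivalence, and also that $x_{i+1}-x_i\to0$ under (4.5).

The last assertion follows by a classical argument of Ostrowski (1966). Suppose that the compact set of accumulation points splits into two non-empty compact parts at distance $3\delta>0$. Eventually every $x_i$ is within $\delta$ of one of the parts and every step is shorter than $\delta$. The sequence then stays near one part, which is a contradiction. The set is therefore connected. If it is a single point, the sequence converges. ∇∇

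In particular, (4.5) holds by compactness if the two matrices of lemma 4.3 are positive definite throughout $S$.

## CHAPTER FIVE

### Three small illustrations

In all three examples $l=m=n=2$, $t=1$, and

$$Z_1=\operatorname{diag}(2,0),\qquad Z_2=\operatorname{diag}(0,1).$$

For $H=(h_1,h_2)'$ this gives $Q(H)=\operatorname{diag}(4h_1^2,h_2^2)$. The coordinate vectors are written $e_1$ and $e_2$.

#### 5.1. Leading eigenvectors without a global maximum

Take $s=1$ and $G=H=e_2$. Then $Q(H)=P(G)=\operatorname{diag}(0,1)$, so $G$ and $H$ belong to the largest eigenvalues. Yet $p(e_2,e_2)=1$, whereas $p(e_1,e_1)=4$. The sufficiency asserted in theorem 3.8b of KL is therefore false. For the general phenomenon of local optima see Ishteva, Absil, Van Huffel and De Lathauwer (2011).

#### 5.2. Singular substeps

Take $s=2$, so that $P(G)=\operatorname{diag}(4,1)$ for every $G$. Since $Q(e_1)=\operatorname{diag}(4,0)$, the sequence

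$$G_i=\operatorname{diag}\big(1,(-1)^i\big),\qquad H_i=e_1$$

is a run of the algorithm. It has exactly two accumulation points, and its steps do not tend to zero. The conclusions of theorem 4.4 thus need some hypothesis.

#### 5.3. Nonsingular substeps with a singular limit

Take again $s=2$, with $G_0=I$ and $H_0=(1,1)'/\sqrt2$. The algorithm produces

$$G_i=I,\qquad H_i=\frac{(4^i,1)'}{\sqrt{16^i+1}},\qquad \mu_i=(16^i+1)^{-2}>0 .$$

Every substep is nonsingular, but the limit $(I,e_1)$ is not a proper fixed point, as section 5.2 shows. Read literally, therefore, the condition in section 4.6 of KL does not yield the conclusions of Meyer's theorem. By theorem 4.4, condition (4.5) is the weakest that does.

We do not decide whether $\mu_i>0$ for all $i$ implies the single conclusion $x_{i+1}-x_i\to0$. The steps of the fit tend to zero in every case, by (4.4).

## APPENDIX

### The general Tucker model

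Let $Z$ have $d$ modes, with columnwise orthonormal component matrices $G_1,\dots,G_d$. The fit $T$ is obtained by applying the projector $G_rG_r'$ along each mode $r$, so (3.1) holds with $p=\|T\|^2$.

Write $Z_{(r)}$ for $Z$ arranged as a matrix with rows indexed by mode $r$. Then $T_{(r)}=G_rG_r'Z_{(r)}\Omega_r$, where the orthogonal projector $\Omega_r$ is the Kronecker product of the other $d-1$ projectors. Put $A_r=Z_{(r)}\Omega_rZ_{(r)}'$. Then $p=\operatorname{Tr}G_r'A_rG_r$, and the stationary equations are $(I-G_rG_r')A_rG_r=0$ for all $r$.

**Theorem A.1.** *Let the $G_r$ be replaced in cyclic order, each by a columnwise orthonormal matrix $Y$ of the same order whose column space contains that of $A_rG_r$. Then $p$ never decreases, and every accumulation point is stationary.*

*Proof.* Let $\tilde T$ be the fit after $G_r$ has been replaced by any columnwise orthonormal $Y$. As in lemma 3.1,

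$$(Z-\tilde T)_{(r)}\,T_{(r)}'=(I-YY')A_rG_rG_r'.$$

Taking $Y=G_r$ shows that stationarity means $(Z-T)_{(r)}T_{(r)}'=0$ for all $r$.

For an actual substep the right-hand side is zero. Taking the trace gives (4.4), so $p$ never decreases and the difference between successive fits tends to zero. Along a convergent subsequence of iterates, the current fit and the next $d$ fits therefore share a limit $T$. These $d$ substeps involve every mode, so $(Z-T)_{(r)}T_{(r)}'=0$ for all $r$. ∇∇
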